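# Time Course Feature Screening with an Unknown Covariance: Sharp Limits for Every Cluster Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Screening by generalized estimating equations (GEES) is known to retain the important covariates when the number $m$ of visits is fixed and the working correlation converges. We calibrate its weights on held-out subjects and prove sure screening for arbitrary $m$, with an explicit constant and no convergence of the working correlation. The assumptions are a marginal signal, moment conditions, and covariates that are sub-Gaussian around a few latent regressors. We then bound all procedures in the Gaussian linear model with independent standard normal covariates. There the response covariance has unknown eigenvectors, and eigenvalues that are bounded below and bounded on average. Suppose that $s$ of $p$ covariates are active, $d$ false positives are allowed with $p/d\to\infty$, and the total signal is weak. For $n$ subjects, the exact detectable coefficient is $\{\sqrt{2\log s}+\sqrt{2\log(p/d)}\}/\sqrt{n\mathcal I_n}$, where $\mathcal I_n$ is a Fisher information, and the calibrated procedure attains it. For coefficients bounded away from zero, a second procedure attains the exact minimax limit on $\log(p/d)$, which has order $nm$. Neither procedure needs to know the covariance, and both results hold whatever the ratio $m/n$.

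**Key words:** Diverging cluster size; Generalized estimating equations; Minimax lower bound; Sure screening property; Working correlation.

## 1 Introduction

Time course genomic studies follow a few subjects over repeated visits and record many covariates at each visit. Screening must precede model fitting, and it must cope with an unknown within-subject covariance. Once the number $m$ of visits is comparable to the number $n$ of subjects, the sample covariance is no longer consistent. It is then unclear which weights to use and how much any screening method can achieve.

Sure independence screening originates with Fan and Lv (2008) and Fan and Song (2010). Xu, Zhu and Li (2014) extended it to longitudinal data through GEES, which thresholds the estimating function of Liang and Zeger (1986) at zero. Their main theorem takes $m$ fixed, bounded covariates, marginal signals of order $n^{-\kappa}$, and $\log p=o(n^{1-2\kappa})$. It also needs $s=o(n^{(1-2\kappa)/3})$ active covariates and a working correlation that converges at rate $\sqrt{s/n}$. Other longitudinal screening results cover varying coefficients (Cheng et al., 2014; Chu et al., 2016) and mixed models (Bratsberg et al., 2024; Ghosh and Thoresen, 2026). They give sufficient conditions with unspecified constants. Sharp boundaries are available for independent observations (Genovese et al., 2012; Butucea et al., 2018), but we know of none for an unknown within-subject covariance.

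A separate literature concerns learning the weights. Xie and Yang (2003) studied estimating equations with large clusters, and Young and Shah (2024) chose weights by minimizing a sandwich variance. Ledoit and Péché (2011) identified the optimal shrinkage of sample eigenvalues. Robinson et al. (2021) derived a detector that is optimal within a shrinkage class, and Yekutieli et al. (2026) studied orthogonally equivariant Bayesian estimators. We borrow from Abadir et al. (2014) and Lam (2016) the device of taking eigenvectors from one subsample and eigenvalues from another.

We use that device to build an adaptive GEES (AGEES). Under conditions (C1)–(C4) below, it has the sure screening property for arbitrary $m$. If the response covariance has eigenvalues bounded below and bounded on average, the admissible dimension becomes $\log p=o(mn^{1-2\kappa})$. For Gaussian covariates no sparsity restriction remains. In the Gaussian linear model with independent covariates and weak total signal, we prove that no procedure ignorant of the covariance eigenvectors improves on AGEES, even in the constant.

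For strong signals, GEES can be suboptimal even with the true correlation. We give a second procedure for this range, based on the singular values of the residual matrix, and prove that it is exactly minimax in the same Gaussian model.

Section 2 defines AGEES, and Section 3 gives its screening properties and optimality. Section 4 quantifies the cost of the working correlation. Section 5 treats strong signals, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2 Adaptive GEE based sure screening

### 2.1 Generalized estimating equations

We observe $n$ independent and identically distributed subjects, each at $m=m_n\ge1$ visits. Subject $i$ has a mean-zero $m\times p$ covariate matrix $X_i=(x_{i1},\ldots,x_{ip})$ with rows $X_{ik}^\top$. The response at visit $k$ has conditional mean $a(X_{ik}^\top\beta)$. Put $\mathcal M_0=\{j:\beta_j\ne0\}$ and $s=|\mathcal M_0|\ge1$.

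Let $Y_i$ be the response vector minus $a(0)\mathbf 1$. For a canonical link, GEES with working correlation $\widehat R$ thresholds the absolute value of

$$n^{-1}\sum_{i=1}^n x_{ij}^\top\widehat R^{-1}Y_i. \tag{2.1}$$

We write $(X,Y)$ for a generic subject, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ for the operator norm. Define $V=E(YY^\top)$, $\Gamma=m^{-1}E(X^\top X)$, $C_j=E(Yx_j^\top)$, and

$$\underline b_j=\min_{\|u\|=1}|u^\top C_ju|,\qquad \bar b_j=\max_{\|u\|=1}|u^\top C_ju|.$$

If the rows of $X$ are independent and identically distributed, then $C_j=b_jI$, where $b_j$ is the usual marginal covariance. In that case $\underline b_j=\bar b_j=|b_j|$.

The efficiency of a positive definite working matrix $R$ is

$$\mathcal E(R)=(\operatorname{tr}R^{-1})^2/\operatorname{tr}(R^{-1}VR^{-1}).$$

For a symmetric $R$ with spectral projections $P_\ell$, the best efficiency available from its eigenspaces is

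$$\mathcal E^*(R)=\max_g\big[2\operatorname{tr}g(R)-\operatorname{tr}\{Vg(R)^2\}\big]=\sum_\ell\frac{(\operatorname{tr}P_\ell)^2}{\operatorname{tr}(P_\ell V)}, \tag{2.2}$$

where $g$ ranges over real functions. Hence $m^2/\operatorname{tr}V\le\mathcal E^*(R)\le\operatorname{tr}V^{-1}$, and $\mathcal E^*(R)\ge\mathcal E(R)$ for positive definite $R$.

### 2.2 The screening procedure

Split the subjects into folds $\mathcal D_1,\ldots,\mathcal D_K$ of size $n_0=n/K$, where $3\le K\le\log n$. We take $K$ to divide $n$, since dropping fewer than $K$ subjects affects none of the results. Fold indices are read modulo $K$.

*Step 1.* Let $\widehat R_h=\sum_{i\notin\mathcal D_h\cup\mathcal D_{h+1}}Y_iY_i^\top$, with spectral projections $P_{h\ell}$. The projection onto the kernel is included.

*Step 2.* Calibrate the eigenvalues on fold $h+1$:

$$\hat v_{h\ell}=\frac{\sum_{i\in\mathcal D_{h+1}}\|P_{h\ell}Y_i\|^2}{n_0\operatorname{tr}P_{h\ell}},\qquad W_h=\sum_{\ell:\,\hat v_{h\ell}>0}\hat v_{h\ell}^{-1}P_{h\ell}.$$

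*Step 3.* Compute

$$\widehat G_j=n^{-1}\sum_h\sum_{i\in\mathcal D_h}x_{ij}^\top W_hY_i,\qquad \widehat{\mathcal E}=n^{-1}\sum_h\sum_{i\in\mathcal D_h}\|W_hY_i\|^2.$$

Given a false positive budget $0<d<p$ and a fixed $\alpha\in(0,1)$, put $\Lambda=\sqrt{2\log(p/d)}$ and select

$$\widehat{\mathcal M}=\big\{j:|\widehat G_j|>(1+\alpha)\nu\Lambda(\widehat{\mathcal E}/n)^{1/2}\big\}. \tag{2.3}$$

Here $\nu$ is the sub-Gaussian constant in (C2). It equals one for the Gaussian covariates considered below. We write $\bar{\mathcal E}=K^{-1}\sum_h\mathcal E^*(\widehat R_h)$.

**Remark 1.** *The weights involve only the responses, so the covariates still enter through one evaluation of an estimating function. In Theorems 1 and 2, $\widehat R_h$ may be any symmetric matrix computed from the same training responses that has at most $e^{\sqrt n}$ distinct eigenvalues. A fitted parametric working correlation can therefore be used, and by (2.2) calibration does not lower its efficiency.*

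## 3 Sure screening properties of AGEES

All limits are taken as $n\to\infty$. The constants $c_1,c_2,\delta,\nu$ do not depend on $n$.

**(C1).** $V$ is positive definite, and $E|u^\top Y|^{2+\delta}\le c_1(u^\top Vu)^{1+\delta/2}$ for all $u$, where $0<\delta\le2$.

**(C2).** There is an $m\times q$ random matrix $F$, with $q\ge1$ and not necessarily observed, such that $x_j=F\theta_j+\xi_j$ for deterministic vectors with $\|\theta_j\|\le1$. Moreover $E\{\exp(u^\top\xi_j)\mid F,Y\}\le\exp(\nu^2\|u\|^2/2)$ for all $u$ and $j$.

**(C3).** For every $\theta\in\mathbb R^q$ and every positive semidefinite $B$,

$$\operatorname{Var}(\theta^\top F^\top BY)\le c_2\big\{\|\theta\|^2\operatorname{tr}(BVB)+(E\,\theta^\top F^\top BY)^2\big\}.$$

**(C4).** $qK^2=o(n)$ and $qK=o(\Lambda^2)$.

Condition (C2) combines a linearity condition, as in Zhu et al. (2011), with a tail bound on the covariates. The Appendix verifies (C2) and (C3) in three cases.

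(a) The rows of $X$ are independent $N(0,\Gamma)$ vectors, $\Gamma$ has unit diagonal, and $\beta^\top\Gamma\beta$ is positive and bounded. The law of $Y$ given $X$ depends only on $X\beta$. It follows a linear, logistic or Poisson marginal model, with variance $\dot a$ and a common correlation matrix $R_0$ whose smallest eigenvalue is bounded away from zero. Here $q=\nu=1$, whatever the value of $s$.

(b) The model is linear, the errors are independent of $X$, and the entries of $X$ are independent, standardized and uniformly sub-Gaussian. Here $q=s$.

(c) The responses are binary, $m$ is fixed, and the covariates are uniformly bounded but otherwise arbitrary. Here $q=m2^m$.

**Theorem 1.** *Assume (C1)–(C4). Let $e_n$ be a positive deterministic sequence with $\bar{\mathcal E}\ge\{1-o_p(1)\}e_n$; the choice $e_n=m^2/\operatorname{tr}V$ is always valid. If*

$$\min_{j\in\mathcal M_0}\underline b_j\ \ge\ (1+2\alpha)\,\nu\,\frac{\Lambda+\sqrt{2\log s}}{\sqrt{ne_n}},$$

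*then $P(\mathcal M_0\subset\widehat{\mathcal M})\to1$.*

**Theorem 2.** *Assume (C1)–(C4). With probability tending to one, fewer than $d$ of the selected indices satisfy $\bar b_j\le\alpha\nu\Lambda/(2\sqrt{n\bar{\mathcal E}})$. If $C_j=b_jI$ for all $j$, then on that event*

$$|\widehat{\mathcal M}|\le d+\frac{4n\bar{\mathcal E}}{\alpha^2\nu^2\Lambda^2}\,\frac{\operatorname{tr}V}{m}\,\lambda_{\max}(\Gamma).$$

Fix $c_0\in(0,1)$, and let $\mathcal V$ be the set of symmetric matrices with $V\succeq c_0I$ and $\operatorname{tr}V\le m/c_0$. The largest eigenvalue may grow like $m$, so exchangeable correlation is allowed.

**Remark 2.** *Assume (C1)–(C3) with $q$ bounded, $V\in\mathcal V$ and $C_j=b_jI$. Let $\min_{\mathcal M_0}|b_j|\ge c_3n^{-\kappa}$ with $\kappa<1/2$, and take $\Lambda^2$ to be a small multiple of $mn^{1-2\kappa}$. If $\log p=o(mn^{1-2\kappa})$, then AGEES has the sure screening property and model size $O\{n^{2\kappa}\lambda_{\max}(\Gamma)\}$. There is no condition on $s$ or on the growth of $m$, and $\widehat R_h$ need not converge.*

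Conditions (C2) and (C3) are not implied by those of Xu et al. (2014). For completeness, we record an elementary strengthening of their theorem that does not use them.

**Proposition 1.** *Let $m$ be fixed, and let the covariates and $E\|Y\|^2$ be uniformly bounded. Suppose that $\|\widehat R-\bar R\|=o_p(n^{-\kappa})$ for a fixed positive definite $\bar R$, that $\min_{\mathcal M_0}|\operatorname{tr}(\bar R^{-1}C_j)|\ge c_3n^{-\kappa}$, and that $\log(2p)=o(n^{1-2\kappa})$. With probability tending to one, thresholding (2.1) at $c_3n^{-\kappa}/4$ retains $\mathcal M_0$ and gives a model of size $O\{n^{2\kappa}\lambda_{\max}(\Gamma)\}$.*

At their rate for $\widehat R$, this allows $s=o(n^{1-2\kappa})$. Their size bound divides by the smallest eigenvalue of the sample Gram matrix and is thus infinite when $p>nm$.

We now turn to optimality. For $V\in\mathcal V$, let $\mathcal P(V,s,b)$ be the class of models $Y=X\beta+\epsilon$ with the following properties:

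- $X$ has independent $N(0,1)$ entries;
- $\epsilon$ is centered Gaussian and independent of $X$, with $\operatorname{Cov}(\epsilon)\succeq c_0I$;
- $\operatorname{Cov}(Y)=V_O:=OVO^\top$ for some orthogonal matrix $O$;
- $\beta$ has exactly $s$ nonzero entries, each at least $b$ in magnitude.

We assume that the class is nonempty. A procedure *succeeds* if it selects all of $\mathcal M_0$ and at most $d$ other indices.

Let $\mathbf Y$ and $\mathbf X_j$ be the $n\times m$ matrices with rows $Y_i^\top$ and $x_{ij}^\top$. Let $\pi_V$ be the density of $\mathbf Y$ when $O$ is Haar distributed and, given $O$, the rows are independent $N(0,V_O)$. Its Fisher information per subject is

$$\mathcal I_n(V)=n^{-1}E\|\nabla\log\pi_V(\mathbf Y)\|^2.$$

It depends only on $n$ and the eigenvalues of $V$, and it lies between $m^2/\operatorname{tr}V$ and $\operatorname{tr}V^{-1}$.

**Theorem 3.** *Let $m=m_n$ and $V=V_n\in\mathcal V$ be arbitrary. Assume $p\ge2s$, $d\ge1$ and $p/d\to\infty$, and put*

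$$b^*=\frac{\sqrt{2\log(p/d)}+\sqrt{2\log s}}{\sqrt{n\,\mathcal I_n(V)}}.$$

*(i) Use AGEES with $\nu=1$, $K\to\infty$ and $K=o(\Lambda^2)$. Then $\bar{\mathcal E}/\mathcal I_n(V)\to1$ in probability. If $b\ge(1+2\alpha)b^*$, AGEES succeeds with probability tending to one, uniformly over $\mathcal P(V,s,b)$.*

*(ii) If $b\le(1-\alpha)b^*$ and $sb^2\to0$, then for every procedure the infimum of its success probability over $\mathcal P(V,s,b)$ tends to zero. This holds even if the procedure knows $V$, $s$ and $b$.*

**Remark 3.** *Part (ii) covers all procedures, including joint and iterative ones of any computational cost. The comparison is made at each spectrum separately. Thus knowing the eigenvalues gives no first-order advantage over AGEES.*

## 4 The cost of the working correlation

The next result gives a signal level below which the original procedure fails.

**Proposition 2.** *Consider a model in $\mathcal P(V,s,b)$ with $O=I$ and all nonzero coefficients equal to $b$. Assume $p\ge2s$, $d\ge1$ and $p/d\to\infty$. Use (2.1) with a deterministic positive definite working matrix $R$. If*

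$$b\le(1-\alpha)\frac{\Lambda+\sqrt{2\log s}}{\sqrt{n\,\mathcal E(R)}},$$

*then with probability tending to one no choice of threshold succeeds.*

For bounded $s$ and $d$ and weak signals, AGEES therefore multiplies the attainable $\log p$ by at least $\mathcal I_n(V)/\mathcal E(R)$, to first order. Theorem 3(i) and (2.2) allow $\mathcal I_n(V)$ to be evaluated in examples.

**Example 1** If $m=o(n)$, then $\mathcal I_n(V)\sim\operatorname{tr}V^{-1}$ by Lemma 7.4. Not knowing the covariance costs nothing.

**Example 2** Let $V=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ with fixed $\rho\in(0,1)$, and let $m\to\infty$ at any rate. The sample covariance has Frobenius error $O_p(m/\sqrt n)$, while the eigenvalue gap of $V$ is $\rho m$. So the leading projection $P$ of $\widehat R_h$ satisfies $\|(I-P)\mathbf 1\|^2=o_p(m)$. Taking $g(\widehat R_h)=(I-P)/(1-\rho)$ in (2.2) gives $\mathcal I_n(V)\sim m/(1-\rho)$, whereas $\mathcal E(I)=m$. At $\rho=0.8$, AGEES multiplies the $\log p$ attainable under working independence by five, without being told the structure.

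**Example 3** Let $\|V\|_{\rm op}$ be bounded and $m/n\to\infty$. The kernel of $\widehat R_h$ has dimension $m-O(n)$, and the other eigenspaces contribute $O(n)$ to (2.2). Hence $\mathcal I_n(V)\sim m^2/\operatorname{tr}V$. For AR(1) correlation with $m\to\infty$, the limit of $\mathcal I_n/m$ thus falls from $(1+\rho^2)/(1-\rho^2)$ when $m\ll n$ to $1$ when $m\gg n$. In the latter case, weak-signal screening cannot beat working independence without prior knowledge of the eigenvectors.

## 5 OVS: Orbit volume screening for strong signals

When $b$ does not tend to zero, $\log p$ can have order $nm$, and an estimating function evaluated at zero may lose information. Put $r=\min(n,m)$ and $N=\max(n,m)$. For an $n\times m$ matrix $y$ with singular values $\sigma_1>\cdots>\sigma_r>0$, define

$$H(y)=\sum_{k<k'}\log(\sigma_k^2-\sigma_{k'}^2)+(N-r)\sum_k\log\sigma_k.$$

Up to a constant, this is the log volume of the set of matrices with the same singular values. Logarithmic energies of this kind play the role of entropy in Voiculescu (1993). Ranking candidates by an empirical entropy reduction follows the maximum mutual information decoder (Csiszár and Körner, 2011).

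*Step 1.* For each $j$ compute

$$\widehat H_j=\max_{u\in\mathcal B}\{H(\mathbf Y)-H(\mathbf Y-u\mathbf X_j)\},\qquad \mathcal B=\{k/\log n:k\in\mathbb Z,\ |k|\le\log^2n\}.$$

*Step 2.* Select the indices with $\widehat H_j>\log(p/d)+r\log^2N$.

We call this procedure OVS. Its limit is expressed through

$$\mathcal J_n(b)=\frac n2\int_0^{b^2}\mathcal I_n(V-tI)\,dt.$$

**Theorem 4.** *Let $m=m_n$ and $V=V_n\in\mathcal V$ be arbitrary, and let $1\le d<p$. Suppose that $b$ is bounded away from zero and $V-b^2I\succeq c_0I$.*

*(i) If $\log(p/d)\le(1-\alpha)\mathcal J_n(b)$, OVS succeeds with probability tending to one, uniformly over $\bigcup_{s\ge1}\mathcal P(V,s,b)$.*

*(ii) If $\log(p/d)\ge(1+\alpha)\mathcal J_n(b)$, then for every procedure the infimum of its success probability over $\mathcal P(V,1,b)$ tends to zero.*

**Remark 4.** *As $b\to0$, Lemma 7.4 gives $\mathcal J_n(b)\sim nb^2\mathcal I_n(V)/2$. So for one active covariate and $p/d\to\infty$, Theorems 3 and 4 give the single boundary $\log(p/d)=\mathcal J_n(b)$ for both weak and strong signals.*

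**Example 4** If $m=o(n)$, then $\mathcal J_n(b)\sim-(n/2)\log\det(I-b^2V^{-1})$. In the setting of Example 2,

$$\mathcal J_n(b)\sim-\frac{nm}2\log\Big(1-\frac{b^2}{1-\rho}\Big).$$

By Proposition 2 with $s=1$, GEES with the true covariance fails once $\log(p/d)$ exceeds $nb^2\operatorname{tr}(V^{-1})/2$ by a constant factor. In both cases OVS goes strictly further, because $-\log(1-x)>x$.

## 6 Discussion

The working correlation changes the signal needed for screening by a factor that can be computed. In the Gaussian model, the best factor available without knowledge of the covariance eigenvectors can be attained from the data at every cluster size.

The results are asymptotic and concern balanced designs. AGEES, like GEES, needs a marginal signal. The optimality statements are confined to the Gaussian linear model with independent covariates and $V\in\mathcal V$. Theorem 3(ii) requires $sb^2\to0$. The lower bound in Theorem 4 uses one active covariate, and a joint method may do better when several strong covariates are known to be present. Sharp constants for binary and count responses remain open.

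## 7 Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$. We use the following standard facts.

- Let $Z$ be a $k\times l$ standard Gaussian matrix. If $k\ge l$, its singular values lie within $\sqrt l+u$ of $\sqrt k$ with probability at least $1-2e^{-u^2/2}$. For any fixed $B$, $\|ZB\|_{\rm op}\le\|B\|+(\sqrt k+u)\|B\|_{\rm op}$ with probability at least $1-e^{-u^2/2}$. See Vershynin (2018).
- The von Bahr–Esseen inequality: $E|\sum Z_i|^t\le2\sum E|Z_i|^t$ for independent centered variables and $1\le t\le2$.
- The Efron–Stein inequality: for a function $T$ of independent variables, $\operatorname{Var}T\le\sum_iE(T-T_i)^2$ whenever $T_i$ does not depend on the $i$th variable.

**Lemma 7.1.** *Assume (C1). Uniformly in $h$, each of $\operatorname{tr}W_h$, $\operatorname{tr}(W_hVW_h)$ and $n_0^{-1}\sum_{i\in\mathcal D_h}\|W_hY_i\|^2$ equals $\{1+o_p(1)\}\mathcal E^*(\widehat R_h)$. Moreover $\max_h\|W_h\|_{\rm op}\le2/\lambda_{\min}(V)$ with probability tending to one.*

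*Proof.* For fixed $B\ne0$, the variable $\chi=\|BY\|^2/\operatorname{tr}(BVB^\top)$ is a convex combination of variables $(u^\top Y)^2/u^\top Vu$. Thus $E\chi=1$ and $E\chi^{1+\delta/2}\le c_1$. The mean $\bar\chi$ of $n_0$ independent copies satisfies

$$E|\bar\chi-1|\le Cn_0^{-\delta/(2+\delta)}=o(1/K),\qquad P(\bar\chi<1/2)\le e^{-cn_0}. \tag{7.1}$$

The first bound is the von Bahr–Esseen inequality. The second is Hoeffding's inequality, applied after truncating $\chi$ at a constant that leaves its mean above $3/4$.

Condition on the training folds. Let $\omega_\ell$ be the $\ell$th summand in (2.2) for $\widehat R_h$, and let $\chi_\ell=\hat v_{h\ell}\operatorname{tr}P_{h\ell}/\operatorname{tr}(P_{h\ell}V)$. Each $\chi_\ell$ obeys (7.1). Since $Ke^{\sqrt n-cn_0}\to0$, with probability tending to one $\chi_\ell\ge1/2$ for all folds and all $\ell$. This gives the bound on $\|W_h\|_{\rm op}$.

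On the same event, $\operatorname{tr}W_h=\sum\omega_\ell/\chi_\ell$ and $\operatorname{tr}(W_hVW_h)=\sum\omega_\ell/\chi_\ell^2$. Both differ from $\sum\omega_\ell$ by at most $6\sum\omega_\ell|\chi_\ell-1|$. Markov's inequality, (7.1) and a union bound over $h$ prove the first two approximations. For the third, condition on $W_h$, which is independent of fold $h$, and apply (7.1) with $B=W_h$. □

*Proof of Theorems 1 and 2.* Condition (C2) implies $E(\xi_j\mid F,Y)=0$. Let $\mu_h=E(F^\top W_hY\mid W_h)$ for an independent subject, so that $\theta_j^\top\mu_h=\operatorname{tr}(W_hC_j)$. Then

$$n\widehat G_j=n_0\sum_h\operatorname{tr}(W_hC_j)+\sum_h\theta_j^\top\Delta_h+\Xi_j,$$

where $\Delta_h=\sum_{i\in\mathcal D_h}(F_i^\top W_hY_i-\mu_h)$ and $\Xi_j=\sum_h\sum_{i\in\mathcal D_h}\xi_{ij}^\top W_hY_i$.

Put $a_h=\operatorname{tr}(W_hVW_h)$ and $A_h=a_hI+\mu_h\mu_h^\top$. By (C3), $\operatorname{Cov}(\Delta_h\mid W_h)\preceq c_2n_0A_h$. Hence

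$$\zeta^2:=n_0^{-1}\sum_h\Delta_h^\top A_h^{-1}\Delta_h$$

has mean at most $c_2qK$, where folds with $W_h=0$ are omitted. The Cauchy–Schwarz inequality gives, simultaneously for all $j$,

$$\Big|\sum_h\theta_j^\top\Delta_h\Big|\le\zeta\Big(n_0\sum_ha_h\Big)^{1/2}+\frac{\zeta}{\sqrt{n_0}}\,n_0\sum_h|\operatorname{tr}(W_hC_j)|.$$

By (C4), $\zeta=o_p(\Lambda)$ and $\zeta/\sqrt{n_0}=o_p(1)$.

Since $W_h\succeq0$, we have $\underline b_j\operatorname{tr}W_h\le|\operatorname{tr}(W_hC_j)|\le\bar b_j\operatorname{tr}W_h$. If $\underline b_j>0$, these traces have the same sign for all $h$. Set

$$T_j=\frac{n|\widehat G_j|}{\nu\sqrt{n\widehat{\mathcal E}}},\qquad Z_j=\frac{|\Xi_j|}{\nu\sqrt{n\widehat{\mathcal E}}}.$$

Lemma 7.1 now yields, uniformly in $j$,

$$\begin{aligned}T_j&\ge\{1-o_p(1)\}\,\underline b_j\sqrt{n\bar{\mathcal E}}/\nu-o_p(\Lambda)-Z_j,\\ T_j&\le\{1+o_p(1)\}\,\bar b_j\sqrt{n\bar{\mathcal E}}/\nu+o_p(\Lambda)+Z_j.\end{aligned} \tag{7.2}$$

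Given all the pairs $(F_i,Y_i)$, the weights are fixed and the $\xi_{ij}$ are independent over $i$. Thus $P(Z_j>u)\le2e^{-u^2/2}$, and so $\max_{\mathcal M_0}Z_j\le\sqrt{2\log s}+O_p(1)$. Index $j$ is selected when $T_j>(1+\alpha)\Lambda$, and $\Lambda\to\infty$. The first line of (7.2) therefore proves Theorem 1.

By the second line, with probability tending to one every selected $j$ with $\bar b_j\le\alpha\nu\Lambda/(2\sqrt{n\bar{\mathcal E}})$ has $Z_j>(1+\alpha/3)\Lambda$. The expected number of indices with this last property is at most $2p\exp\{-(1+\alpha/3)^2\Lambda^2/2\}=o(d)$. Markov's inequality gives the first claim of Theorem 2.

If $C_j=b_jI$, write $\mathbf b=(b_1,\ldots,b_p)^\top$. Then

$$m\|\mathbf b\|^2=E(X\mathbf b)^\top Y\le(m\,\mathbf b^\top\Gamma\mathbf b\,\operatorname{tr}V)^{1/2}.$$

Thus $\|\mathbf b\|^2\le\lambda_{\max}(\Gamma)\operatorname{tr}V/m$. Counting the large coordinates of $\mathbf b$ gives the size bound. □

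*Verification of cases (a)–(c).* Let $(f_k,g_k)$ be independent centered pairs, and let $B$ be symmetric. Expanding the square gives

$$\operatorname{Var}(f^\top Bg)\le2\max_k(Ef_k^4)^{1/2}\max_k(Eg_k^4)^{1/2}\|B\|^2. \tag{7.3}$$

In case (b), let $F$ consist of the active columns of $X$. Then (C2) is immediate. With $\Sigma$ the error covariance, $V=\Sigma+\|\beta\|^2I$. By (7.3), the variance in (C3) is at most $\|\theta\|^2\{\operatorname{tr}(B\Sigma B)+C\|\beta\|^2\|B\|^2\}$, which proves (C3).

In case (c), let the columns of $F$ be a constant multiple of the vectors $e_k1\{Y=y\}$, where $e_k$ is a coordinate vector and $y$ ranges over the possible responses. Take $F\theta_j=E(x_j\mid Y)$. Hoeffding's lemma gives (C2), and boundedness of $F$ gives (C3).

In case (a), put $\eta=(\beta^\top\Gamma\beta)^{1/2}$ and $F=X\beta/\eta$. Gaussian regression gives (C2). Let $\mu_k=a(\eta F_k)-a(0)$ and $\varsigma_k=\dot a(\eta F_k)^{1/2}$, with means $\bar\mu$ and $\bar\varsigma\ge c$. Then $V\succeq\bar\mu^2\mathbf 1\mathbf 1^\top+\bar\varsigma^2R_0$, so $\|B\|^2\le C\operatorname{tr}(BVB)$. By (7.3), $\operatorname{Var}(F^\top B\mu)\le C\operatorname{tr}(BVB)$.

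The expected conditional variance of $F^\top BY$ is at most

$$2\bar\varsigma^2\operatorname{tr}(BR_0B)+2\sum_{k,l}(R_0)_{kl}E(g_kg_l),\qquad g_k=(BF)_k(\varsigma_k-\bar\varsigma).$$

Here $\sum_kEg_k^2\le C\|B\|^2$. For $k\ne l$, $E(g_kg_l)=(EF_1\varsigma_1)^2(B_{kk}B_{ll}+B_{kl}^2)$. Gaussian integration by parts and $|\ddot a|\le\dot a$ give $|EF_1\varsigma_1|\le C\,EF_1\mu_1$. Since $EF^\top BY=(\operatorname{tr}B)\,EF_1\mu_1$, condition (C3) follows. □

*Proof of Proposition 1.* Let $\widehat C_j=n^{-1}\sum_iY_ix_{ij}^\top$. Symmetrization and the maximal inequality for Rademacher sums, applied to each of the $m^2$ entries, give $E\max_j\|\widehat C_j-C_j\|\le C\sqrt{\log(2p)/n}$. The $C_j$ are bounded. So (2.1), which equals $\operatorname{tr}(\widehat R^{-1}\widehat C_j)$, differs from $\bar g_j=\operatorname{tr}(\bar R^{-1}C_j)$ by $o_p(n^{-\kappa})$, uniformly in $j$.

Hence, with probability tending to one, all of $\mathcal M_0$ is selected and every selected $j$ has $|\bar g_j|\ge c_3n^{-\kappa}/8$. Finally, $\|\bar g\|^2=E(X\bar g)^\top\bar R^{-1}Y\le C\lambda_{\max}^{1/2}(\Gamma)\|\bar g\|$, which bounds the number of such $j$. □

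The next four lemmas concern Gaussian responses with $V=V_n\in\mathcal V$, and they hold for any fixed value of $c_0$. Since the sequence $V_n$ is arbitrary, their conclusions are uniform over $\mathcal V$.

Put $S_k=m^{-1}\sum_{i\le k}Y_iY_i^\top$. Let $C_0$ be the space of continuous functions on $[0,\infty)$ that vanish at infinity. Let $\mathcal R$ be the linear span of the functions $x\mapsto(x+z)^{-1}$, $z>0$. The closure of $\mathcal R$ is an algebra by partial fractions, so $\mathcal R$ is dense in $C_0$ by the Stone–Weierstrass theorem. For independent $N(0,V)$ rows, define

$$\Phi(g,S)=2\operatorname{tr}g(S)-\operatorname{tr}\{Vg(S)^2\},\qquad\Phi_n(g)=E\Phi(g,S_n),$$

$$\widehat\Phi(f)=\sum_{i=1}^n\big\{2Y_i^\top V^{-1}f(S_n)Y_i-\|f(S_n)Y_i\|^2\big\}.$$

**Lemma 7.2.** *Suppose that $m\ge cn$.*

*(a) For $g\in C_0$ and $k=n-o(n)\le n$, $E|\Phi(g,S_k)-\Phi_n(g)|=o(m)$.*

*(b) Replacing $V$ by $V+t_nI$, where $t_n\to0$, changes $\Phi_n(g)$ by $o(m)$.*

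*(c) For $f\in\mathcal R$, every subsequence has a further subsequence along which $E|\widehat\Phi(f)-n\Phi_n(g)|=o(nm)$ for some fixed $g\in\mathcal R$.*

*Proof.* Fix $z>0$ and put $Q_k=(S_k+zI)^{-1}$. We first show that

$$E\|V^{1/2}Q_kV^{1/2}\|_{\rm op}^2\le C(m/n)^2\qquad(n/2\le k\le n). \tag{7.4}$$

Write the first $k$ rows of $\mathbf Y$ as $ZV^{1/2}$. Split $V=V_1+V_2$ spectrally, with $V_1$ carrying the $\min(m,\lfloor k/4\rfloor)$ largest eigenvalues. Then $\|V_2\|_{\rm op}\le4\operatorname{tr}V/k$. Outside an event of probability $Ce^{-ck}$,

$$\|ZV_1^{1/2}u\|\ge\tfrac14\sqrt k\,\|V_1^{1/2}u\|\ \text{ for all }u,\qquad\|ZV_2^{1/2}\|_{\rm op}\le5\sqrt{\operatorname{tr}V}.$$

The triangle inequality then gives $V\preceq C(m/n)(S_k+I)$. On the exceptional event the norm in (7.4) is at most $Cm$. This proves (7.4).

(a) Adding one observation subtracts from $Q_k$ a rank-one matrix lying between $0$ and $Q_k$. So for $B\in\{I,V\}$, the quantity $\operatorname{tr}(BQ_k)$ changes by at most $C\|V^{1/2}Q_kV^{1/2}\|_{\rm op}$. By (7.4) and the Efron–Stein inequality, $\operatorname{Var}\operatorname{tr}(BQ_n)\le Cm^2/n$. Telescoping gives $E|\operatorname{tr}B(Q_k-Q_n)|\le C(n-k)m/n=o(m)$. Finally $|\operatorname{tr}\{Bh(S)\}|\le Cm\sup|h|$, so we may approximate $g$ and $g^2$ uniformly from $\mathcal R$.

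(b) Put $D=(I+t_nV^{-1})^{1/2}$. The rows of $\mathbf YD$ have covariance $V+t_nI$. The matrix

$$(DS_nD+zI)^{-1}=D^{-1}(S_n+zD^{-2})^{-1}D^{-1}$$

is within $O(|t_n|)$ of $Q_n$ in operator norm. The same approximation finishes the proof.

(c) The Sherman–Morrison formula gives

$$Q_nY_n=\frac{Q_{n-1}Y_n}{1+Y_n^\top Q_{n-1}Y_n/m}.$$

Given $S_{n-1}$, the quadratic form in the denominator has mean $\operatorname{tr}(VQ_{n-1})/m\le C$. Its variance is $O_p(1/n)$ by (7.4). By the proof of (a), along a subsequence it converges in probability to a constant $\lambda(z)\ge0$.

For $f(x)=\sum_af_a/(x+z_a)$, set $g(x)=\sum_af_a/[\{1+\lambda(z_a)\}(x+z_a)]$ and $G=g(S_{n-1})$. Then $\|f(S_n)Y_n-GY_n\|=o_p(\sqrt m)$. So the last summand of $\widehat\Phi(f)$ equals $Y_n^\top(2V^{-1}G-G^2)Y_n+o_p(m)$.

This quadratic form has conditional mean $\Phi(g,S_{n-1})$. Its conditional variance is at most

$$C\|V^{-1/2}GV^{1/2}\|^2+C\|V^{1/2}G^2V^{1/2}\|^2=O_p(m+m^2/n)=o_p(m^2),$$

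where we used $G^2\preceq CQ_{n-1}$ and (7.4). By (a), the summand is $\Phi_n(g)+o_p(m)$. It is bounded by $C\|Y_n\|^2$, and $E\|Y_n\|^4\le Cm^2$, so the approximation holds in $L^1$. Exchangeability of the summands proves (c). □

Now let $\mathbf Y\sim\pi_V$, and write

$$\psi=-\nabla\log\pi_V(\mathbf Y)=E(\mathbf YV_O^{-1}\mid\mathbf Y). \tag{7.5}$$

Given $O$, the laws of $\Phi$, $\widehat\Phi$ and $\mathcal E^*(S_k)$, computed with $V_O$, do not depend on $O$. The next lemma shows that the score $\psi$ is close to one of finitely many fixed spectral rules.

**Lemma 7.3.** *Suppose that $m/n\to\gamma\in(0,\infty]$. For each $\eta>0$ there is a finite set $\mathcal F\subset\mathcal R$ such that*

$$\limsup_n\,(nm)^{-1}E\min_{f\in\mathcal F}\|\psi-\mathbf Yf(S_n)\|^2\le\eta.$$

*Proof.* We have $E\|\mathbf Y\|^2\le Cnm$, and $\mathcal R$ is dense in $C_0$. It therefore suffices to approximate $\psi$ using a possibly random function from a fixed compact subset of $C_0$.

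*Case $\gamma<\infty$.* Write $S_n=U\operatorname{diag}(x_1,\ldots,x_m)U^\top$ with $x_1\ge\cdots\ge x_m$, and put $M=U^\top V_O^{-1}U$. Given $\mathbf Y$, the law of $M$ has density proportional to $\exp(-\frac m2\sum_kx_kM_{kk})$ with respect to a conjugation-invariant law on a compact set.

Invariance under sign changes shows that $E(M\mid\mathbf Y)=\operatorname{diag}(w_1,\ldots,w_m)$, with $0\le w_k\le1/c_0$. Thus $\psi=\mathbf YU\operatorname{diag}(w)U^\top$.

Under an infinitesimal rotation of the $(k,k')$ plane, the entries $M_{kk}$, $M_{k'k'}$ and $M_{kk'}$ have derivatives $2M_{kk'}$, $-2M_{kk'}$ and $M_{k'k'}-M_{kk}$. Integrate the derivative of $M_{kk'}\exp(-\frac m2\sum_lx_lM_{ll})$ against the invariant law. The result is

$$w_{k'}-w_k=m(x_k-x_{k'})\,E(M_{kk'}^2\mid\mathbf Y). \tag{7.6}$$

So $w_1\le\cdots\le w_m$, and equal eigenvalues have equal weights. For $k\le l\le k'$, (7.6) gives

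$$w_{k'}-w_k\le m(x_k-x_{k'})\,E(M_{kl}^2+M_{k'l}^2\mid\mathbf Y).$$

Each row of $M$ has squared norm at most $c_0^{-2}$. Summing over $l$ therefore yields

$$(k'-k)(w_{k'}-w_k)\le2m(x_k-x_{k'})/c_0^2. \tag{7.7}$$

Fix $\eta_1>0$ and put $k_0=\lceil\eta_1m\rceil$. Let $f_0$ interpolate linearly the points $(x_k,w_k)$ for $k=1,1+k_0,1+2k_0,\ldots$, and extend it by constants. It takes values in $[0,1/c_0]$. By (7.7), its Lipschitz constant is at most $2/(c_0^2\eta_1)$. Monotonicity gives $\sum_k|w_k-f_0(x_k)|\le k_0/c_0$.

Let $f$ be $f_0$ times the piecewise linear cutoff that equals one on $[0,T]$ and zero beyond $T+1$. By the Arzelà–Ascoli theorem, $f$ lies in a fixed compact subset of $C_0$.

The singular values of $\psi$ are among the numbers $\sqrt{mx_k}\,w_k$, and at most $\|\mathbf Y\|^2/(mT)$ of the $x_k$ exceed $T$. Hence

$$\|\psi-\mathbf Yf(S_n)\|^2\le\frac{2m(T+1)k_0}{c_0^2}+\frac{2\|\psi\|_{\rm op}^2\|\mathbf Y\|^2}{mT}.$$

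By (7.5) and Jensen's inequality, $E\|\psi\|_{\rm op}^4\le C(n+m)^2$. Also $E\|\mathbf Y\|^4\le C(nm)^2$. The right side thus has mean at most $Cnm\{(T+1)(\eta_1+1/m)+1/T\}$. Choose $T$ large and then $\eta_1$ small.

*Case $\gamma=\infty$.* Let $Z$ be an $n\times m$ standard Gaussian matrix. Let $U_0$ be an independent Haar $n\times m$ matrix with orthonormal rows, and put $A=U_0VU_0^\top\succeq c_0I$. We claim that $A^{1/2}Z$ has density $\pi_V$.

Both laws are invariant under left and right orthogonal multiplication, so it suffices to compare singular values. The polar decomposition shows that $ZVZ^\top$ has the law of $(ZZ^\top)^{1/2}A(ZZ^\top)^{1/2}$. This matrix has the same eigenvalues as $A^{1/2}ZZ^\top A^{1/2}$, which proves the claim.

We may therefore take $\mathbf Y=A^{1/2}Z$, and then $\psi=E(A^{-1}\mathbf Y\mid\mathbf Y)$. Let $f(x)=\min(1/x,2/c_0)$. Since $n/m\to0$, we have $\|ZZ^\top/m-I\|_{\rm op}=o_p(1)$. When this norm is at most $1/2$, the nonzero eigenvalues of $S_n$ are at least $c_0/2$, and so

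$$\mathbf Yf(S_n)=A^{-1/2}(ZZ^\top/m)^{-1}Z.$$

Hence $\|A^{-1}\mathbf Y-\mathbf Yf(S_n)\|^2=o_p(nm)$. This quantity is bounded by $C\|\mathbf Y\|^2$, so its mean is $o(nm)$. Conditional Jensen's inequality completes the proof. □

**Lemma 7.4.** *Let $m=m_n$ be arbitrary, let $K\to\infty$ with $K\le\log n$, and put $n'=(K-2)n_0$. Then $m^2/\operatorname{tr}V\le\mathcal I_n(V)\le\operatorname{tr}V^{-1}$, and*

$$E\big|n^{-1}\|\psi\|^2-\mathcal I_n(V)\big|+E\big|\mathcal E^*(S_{n'})-\mathcal I_n(V)\big|=o(m).$$

*Moreover $\mathcal I_n(V+t_nI)=\mathcal I_n(V)+o(m)$ whenever $t_n\to0$. If $m=o(n)$, then $\mathcal I_n(V)=\operatorname{tr}V^{-1}+o(m)$.*

*Proof.* Jensen's inequality in (7.5) gives $\mathcal I_n(V)\le\operatorname{tr}V^{-1}$. Let $\psi_1^\top$ be the first row of $\psi$, and let $B$ be a bounded symmetric function of $Y_2,\ldots,Y_n$. By (7.5),

$$\mathcal I_n(V)=E\|\psi_1\|^2\ge E\{2\psi_1^\top BY_1-\|BY_1\|^2\}=E\{2\operatorname{tr}B-\operatorname{tr}(BV_OB)\}.$$

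The choice $B=(m/\operatorname{tr}V)I$ gives the stated lower bound.

Next put subject 1 in fold 1. Take $B=W_1$ when $\|W_1\|_{\rm op}\le2/c_0$, and $B=0$ otherwise. The integrand is $O(m)$, so Lemma 7.1 gives

$$E\,\mathcal E^*(S_{n'})\le\mathcal I_n(V)+o(m). \tag{7.8}$$

Write $L_1=\|\psi\|^2/(nm)$ and $L_2=\mathcal E^*(S_{n'})/m$. We may pass to a subsequence on which $m/n\to\gamma\in[0,\infty]$. Given $\eta>0$, we will find constants $a_n$ such that, along a further subsequence,

$$E(L_1-a_n)_+\le\eta+o(1),\qquad E(a_n-L_2)_+=o(1). \tag{7.9}$$

This proves the displayed claim. Indeed, (7.8) and (7.9) give

$$E|L_1-a_n|+E|L_2-a_n|=2E(L_1-a_n)_++2E(a_n-L_2)_++EL_2-EL_1\le2\eta+o(1),$$

and $EL_1=\mathcal I_n(V)/m$.

If $\gamma=0$, take $a_n=\operatorname{tr}V^{-1}/m$. We have $\|\psi\|^2\le E(\|\mathbf YV_O^{-1}\|^2\mid\mathbf Y)$, and $\|\mathbf YV_O^{-1}\|^2$ has mean $nma_n$ and variance $O(nm)$. This gives the first part of (7.9).

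For the second part, the sample covariance $\widehat V$ of $n'$ subjects lies between $(1-\eta_n)V_O$ and $(1+\eta_n)V_O$, where $\eta_n=o_p(1)$. Thus

$$\mathcal E^*(S_{n'})\ge\mathcal E(\widehat V)\ge(1-\eta_n)\operatorname{tr}\widehat V^{-1}\ge\frac{1-\eta_n}{1+\eta_n}\operatorname{tr}V^{-1}.$$

Hence (7.9) holds and $\mathcal I_n(V)=\operatorname{tr}V^{-1}+o(m)$. The continuity claim follows in this case.

If $\gamma>0$, take $\mathcal F$ from Lemma 7.3. For $f\in\mathcal F$, take $g_f$ from Lemma 7.2(c), and set $a_n=\max_f\Phi_n(g_f)/m$. By (7.5), every $f$ satisfies

$$\|\psi\|^2=E\{\widehat\Phi(f)\mid\mathbf Y\}+\|\psi-\mathbf Yf(S_n)\|^2.$$

Consequently

$$\|\psi\|^2\le\max_{f\in\mathcal F}E\{\widehat\Phi(f)\mid\mathbf Y\}+\min_{f\in\mathcal F}\|\psi-\mathbf Yf(S_n)\|^2,$$

which gives the first part of (7.9). By (2.2), $\mathcal E^*(S_{n'})\ge\max_f\Phi(g_f,S_{n'})$. Lemma 7.2(a) then gives the second part.

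For continuity, let $V'=V+t_nI$. By (7.9), $\mathcal I_n(V)\le\max_f\Phi_n(g_f)+\eta m+o(m)$. Apply Lemma 7.2(b), and then Lemma 7.2(a), (2.2) and (7.8) for $V'$. These show that each $\Phi_n(g_f)$ is at most $\mathcal I_n(V')+o(m)$. Let $\eta\to0$, and exchange the roles of $V$ and $V'$. □

The next lemma is a pathwise form of de Bruijn's identity (Stam, 1959).

**Lemma 7.5.** *Let $t\ge0$ and $V,\,V-tI\in\mathcal V$. Let $\mathbf E\sim\pi_{V-tI}$, and let $\mathbf X$ be an independent standard Gaussian matrix. Then*

$$E\left|\log\frac{\pi_{V-tI}(\mathbf E)}{\pi_V(\mathbf E+\sqrt t\,\mathbf X)}-\frac n2\int_0^t\mathcal I_n(V-vI)\,dv\right|\le o(nmt)+C\sqrt{nmt}.$$

*Proof.* Let $\mathbf B_v$ be a matrix Brownian motion independent of $\mathbf E$. The density $\pi^v=\pi_{V-(t-v)I}$ of $\mathbf E+\mathbf B_v$ is smooth and positive, and it solves the heat equation. Put $\psi^v=-\nabla\log\pi^v$. By Itô's formula, the log ratio has the law of

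$$\int_0^t\Big\{\frac12\|\psi^v\|^2-\frac{\Delta\pi^v}{\pi^v}\Big\}dv+\int_0^t\langle\psi^v,d\mathbf B_v\rangle.$$

Here $\Delta$ is the Laplacian, and the integrands are evaluated at $\mathbf E+\mathbf B_v$.

Lemma 7.4 handles the term $\|\psi^v\|^2$. For any $V\in\mathcal V$,

$$\Delta\pi_V/\pi_V=E\big(\|\mathbf YV_O^{-1}\|^2-n\operatorname{tr}V^{-1}\mid\mathbf Y\big),$$

which has $L^1$ norm $O(\sqrt{nm})=o(nm)$. The stochastic integral has variance at most $nmt/c_0$. □

*Proof of Theorem 3.* (i) Condition (C1) holds because $Y$ is Gaussian. Take $F=X\beta/\|\beta\|$. Then (C2) holds with $q=\nu=1$ as in case (a), and (C3) holds by the calculation in case (b). Condition (C4) follows from the choice of $K$, and $C_j=\beta_jI$.

Lemma 7.4 gives $E|\bar{\mathcal E}-\mathcal I_n(V)|=o(m)$ and $\mathcal I_n(V)\ge c_0m$. Apply Theorems 1 and 2 with $e_n=\mathcal I_n(V)$. They hold along every sequence of models in the class, so the convergence is uniform.

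(ii) Write $\mathcal I=\mathcal I_n(V)$, $t_0=sb^2$ and $\pi_t=\pi_{V-tI}$. All values of $t$ used below lie in $[0,2t_0]$. By Lemma 7.4, $\mathcal I_n(V-tI)\sim\mathcal I$ uniformly over this range.

Passing to a subsequence, assume that $s$ is bounded or that $s\to\infty$. Put $b_1=0$ in the first case, and $b_1=\min\{b,(1-\alpha)\sqrt{2\log s/(n\mathcal I)}\}$ in the second. Let $b_2=b-b_1$. For large $n$,

$$n\mathcal Ib_1^2/2\le(1-\alpha)\log s,\qquad n\mathcal Ib_2^2/2\le(1-\alpha/2)\log(p/d). \tag{7.10}$$

Under a law $P$, let $\mathcal M_0$ be a uniform random set of size $s$. Let $\mathbf Y=b\sum_{j\in\mathcal M_0}\mathbf X_j+\mathbf E$, with an independent $\mathbf E\sim\pi_{t_0}$. This is a mixture of models in $\mathcal P(V,s,b)$, so it suffices to show that $P(\text{success})\to0$.

Define $P'$ by choosing $J$ uniformly from $\mathcal M_0$, lowering its coefficient to $b_2$, and drawing $\mathbf E$ from $\pi_{t_0+b_1^2}$. We first show that the laws of $(\mathcal M_0,\text{data})$ under $P$ and $P'$ merge in total variation. This is trivial if $b_1=0$.

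Otherwise we use the soft covering argument of Han and Verdú (1993). With $\mathbf R=\mathbf Y-b\sum_{j\in\mathcal M_0}\mathbf X_j$, the likelihood ratio is $s^{-1}\sum_{j\in\mathcal M_0}L_j$, where

$$L_j=\pi_{t_0+b_1^2}(\mathbf R+b_1\mathbf X_j)/\pi_{t_0}(\mathbf R).$$

Under $P$, given $\mathbf R$ and $\mathcal M_0$, these variables are independent and identically distributed with mean one. Truncate them at $\tau=s^{1-\alpha/2}$, and bound the variance of the truncated part. This gives

$$E_P\Big|s^{-1}\sum_{j\in\mathcal M_0}L_j-1\Big|\le2P'(L_J>\tau)+\sqrt{\tau/s}.$$

The right side tends to zero by Lemma 7.5 and (7.10).

Next let $\mathbf R'=\mathbf Y-b\sum_{j\in\mathcal M_0\setminus\{J\}}\mathbf X_j$. Define $P''$ by drawing $\mathbf R'$ from $\pi_{t_0+b_1^2-b_2^2}$, independently of the covariates and of $(\mathcal M_0,J)$. Then

$$\frac{dP'}{dP''}=L':=\frac{\pi_{t_0+b_1^2}(\mathbf R'-b_2\mathbf X_J)}{\pi_{t_0+b_1^2-b_2^2}(\mathbf R')}.$$

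Under $P''$, given the data and $\mathcal M_0\setminus\{J\}$, the index $J$ is uniform on $p-s+1$ values. A successful output contains $J$ and at most $d$ others of these values. So $P''(\text{success})\le(d+1)/(p-s+1)\le4d/p$. For every $\tau'>0$,

$$P'(\text{success})\le P'(L'>\tau')+4\tau'd/p. \tag{7.11}$$

Take $\tau'=(p/d)^{1-\alpha/4}$. Both terms tend to zero by Lemma 7.5 and (7.10). □

*Proof of Proposition 2.* Put $\Psi=\mathbf YR^{-1}$ and $T_j=\langle\mathbf X_j,\Psi\rangle/\|\Psi\|$. Given $\mathbf Y$, the vector $T$ is Gaussian. Its mean is $\beta\langle\mathbf YV^{-1},\Psi\rangle/\|\Psi\|$, and its covariance is $I-\lambda\beta\beta^\top$ for some $0\le\lambda\le1/c_0$.

Add to $T$ the vector $\sqrt\lambda\,\beta$ times an independent standard normal variable. Since $b$ is bounded, this shows that

$$T_j=\mu1\{j\in\mathcal M_0\}+Z_j+O_p(1)$$

uniformly in $j$, where the $Z_j$ are independent $N(0,1)$ given $\mathbf Y$.

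The inner product $\langle\mathbf YV^{-1},\Psi\rangle$ has mean $n\operatorname{tr}R^{-1}$ and variance at most $Cn\operatorname{tr}(R^{-1}VR^{-1})$. Also $\|\Psi\|^2=\{1+o_p(1)\}n\operatorname{tr}(R^{-1}VR^{-1})$. Hence $\mu=\{1+o_p(1)\}b\sqrt{n\mathcal E(R)}+O_p(1)$. With probability tending to one, $|\mu|\le(1-\alpha/2)(\Lambda+\sqrt{2\log s})$.

Some active $Z_j$ lies within $O_p(1)$ of $-\operatorname{sign}(\mu)\min\{|\mu|,(1-\alpha/2)\sqrt{2\log s}\}$. That index has $|T_j|\le(1-\alpha/2)\Lambda+O_p(1)$.

The inactive $T_j$ are independent standard normal variables. So the number of them exceeding $(1-\alpha/4)\Lambda$ is binomial, with a mean whose ratio to $d$ tends to infinity. Thus, with probability tending to one, more than $d$ inactive indices outrank an active one. □

*Proof of Theorem 4.* Lemma 7.4 gives $\mathcal J_n(b)\asymp nm$.

(ii) Use (7.11) with $s=1$, $b_1=0$ and $b_2=b$. Lemma 7.5 gives $\log L'=\mathcal J_n(b)+o_p(nm)$. Choose $\log\tau'=(1+\alpha/2)\mathcal J_n(b)$.

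(i) The joint law of the $\widehat H_j$ does not depend on $O$, so we take $O$ to be Haar distributed. The Jacobian of the singular value decomposition (Muirhead, 1982, Chapters 2 and 3) is $c_{n,m}e^{H}$, with $c_{n,m}$ depending only on the dimensions. So the density of the ordered singular values of $\mathbf Y\sim\pi_V$ is

$$\omega_V(\sigma)=c_{n,m}\,\pi_V(y)\,e^{H(y)},$$

where $y$ is any matrix with singular values $\sigma$. We claim that, with probability tending to one,

$$\|\mathbf Y\|\le N^2,\qquad N^{-3r}\le\omega_V\{\sigma(\mathbf Y)\}\le CN^{4r}. \tag{7.12}$$

The first inequality follows from Markov's inequality. The set where $\|\sigma\|\le N^2$ and $\omega_V<N^{-3r}$ has probability at most $N^{-r}$.

For the upper bound, let $\|\sigma\|\le N^2$, and add to $\sigma$ any vector $v$ with $N^{-3}\ge v_1\ge\cdots\ge v_r\ge0$. This does not decrease $H$. By (7.5), $\|\nabla\log\pi_V(y)\|\le\|y\|/c_0$, so the shift lowers $\log\pi_V$ by at most $2/c_0$. These vectors $v$ fill a set of volume $N^{-3r}/r!$. Since $\omega_V$ integrates to one, $\omega_V(\sigma)\le e^{2/c_0}r!\,N^{3r}$. This proves (7.12).

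Let $\mathcal A$ be the event (7.12). On it, $e^{H(\mathbf Y)}\le CN^{4r}/\{c_{n,m}\pi_V(\mathbf Y)\}$. For an inactive $j$, the matrix $\mathbf X_j$ is independent of $\mathbf Y$. Integrating first over $\mathbf Y$ gives, for $u\in\mathcal B$ and large $n$,

$$E\Big[e^{H(\mathbf Y)-H(\mathbf Y-u\mathbf X_j)};\ \mathcal A,\ \|\mathbf X_j\|\le N^{3/2}\Big]\le\frac{CN^{4r}}{c_{n,m}}\int_{\|y\|\le2N^2}e^{-H(y)}dy\le CN^{4r}(2N^2)^r.$$

Also $P(\|\mathbf X_j\|>N^{3/2})\le e^{-N^3/4}=o(d/p)$, because $\log(p/d)=O(N^2)$. By Markov's inequality and a union bound over $\mathcal B$, the probability that $\mathcal A$ occurs and $j$ is selected is at most

$$C|\mathcal B|N^{4r}(2N^2)^re^{-r\log^2N}\,d/p+o(d/p)=o(d/p).$$

Hence, with probability tending to one, fewer than $d$ inactive indices are selected.

Finally let $j$ be active, and let $u\in\mathcal B$ be nearest to $\beta_j$. Since $\|\beta\|^2\le1/c_0$, we have $u-\beta_j\to0$. The matrix $\mathbf E=\mathbf Y-\beta_j\mathbf X_j$ has density $\pi_{V-\beta_j^2I}$ and is independent of $\mathbf X_j$. The matrix $\mathbf Y-u\mathbf X_j$ has density $\pi_{V'}$, where $V'=V-\beta_j^2I+(\beta_j-u)^2I\in\mathcal V$.

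Apply (7.12) to $\mathbf Y$ and to $\mathbf Y-u\mathbf X_j$. Then apply Lemma 7.5 twice, with $t=(\beta_j-u)^2$ and with $t=\beta_j^2$. This gives

$$\begin{aligned}H(\mathbf Y)-H(\mathbf Y-u\mathbf X_j)&=\log\frac{\pi_{V'}(\mathbf Y-u\mathbf X_j)}{\pi_V(\mathbf Y)}+O_p(r\log N)\\&=\log\frac{\pi_{V-\beta_j^2I}(\mathbf E)}{\pi_V(\mathbf Y)}+o_p(nm)\\&=\mathcal J_n(|\beta_j|)+o_p(nm).\end{aligned}$$

We have $\mathcal J_n(|\beta_j|)\ge\mathcal J_n(b)$ and $r\log^2N=o(nm)$, so $j$ is selected with probability tending to one. The number of active indices is at most $1/(c_0b^2)$, which is bounded. A union bound over them completes the proof. □
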